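# From Rotations to Address Shifts: Tight Slot Exponents for RoPE Attention at Generic Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary position embedding (RoPE) and RAM-Net's cyclic address shifts (CAPE) are two ways to encode relative position. RoPE rotates signed vectors, while CAPE moves nonnegative weight between memory slots. We ask how many slots a head with nonnegative, position-independent reads, writes and transitions needs to reproduce the RoPE softmax kernel over $T$ tokens. We fix the number of rotation planes $U$, the logit range $L$ and the log-kernel error $\epsilon<L$, and let $T$ grow. A single cycle needs $\Theta(T)$ slots, at any frequencies, once $\epsilon$ is below an explicit bound. For almost every frequency vector and all but finitely many $L$, the best permutation needs $T^{m/(m+1)+o(1)}$ slots and the best nonnegative transition needs $T^{m/(m+2)+o(1)}$. The integer $m$ passes through every value from $1$ to $U$ as $L$ increases. The smaller exponent is attained by several address cycles whose wrap-around step is split among at most $m+1$ slots.

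## 1 Introduction

Many pretrained Transformers encode position with RoPE (Su et al., 2024). Memories with nonnegative addresses cannot rotate those addresses, so they move them instead. RAM-Net shifts its slots along one cycle (Xiao et al., 2026a), and PermuteFormer applies a general permutation (Chen, 2021).

To migrate Transformers to RAM-Net, Xiao et al. (2026b) prove that address overlap locally approximates the exponential kernel. They also relate CAPE approximately to RoPE at the frequencies $2\pi/d_p^{u+1}$, where $d_p$ is the codebook size, and project the teacher onto those frequencies. Their analysis leaves open whether better codebooks, or a better way of moving slots, could keep the teacher's own frequencies.

We determine what this costs for position-independent nonnegative heads, at fixed dimension, logit range and accuracy. At high accuracy, one cycle needs more slots than there are tokens. For generic frequencies, permutations and general nonnegative transitions need a fractional power of the context length. We find both exponents, except at finitely many logit ranges where they jump.

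The exponents are governed by positivity. A signed memory can track each Fourier mode of the kernel separately. A nonnegative memory must split the kernel into nonnegative pieces, and sharper attention forces some pieces to track several phases at once. The number $m$ of such phases sets the exponent. The main technical step is a martingale inequality that proves this for arbitrary nonnegative matrices, without assuming stability, irreducibility or normalization.

## 2 Background

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a vector of angles, $\|\cdot\|$ is the sup-norm distance to $2\pi\mathbb Z^m$. Integrals and convolutions on tori use the uniform probability measure, and $I_n$ is the modified Bessel function.

### 2.1 RoPE Attention: Quasi-Periodic Kernel

Queries and keys lie in the set $\mathcal D$ of vectors with $U$ two-dimensional blocks, each of norm at most one. For frequencies $\omega\in\mathbb R^U$ and logit range $L>0$, the teacher's kernel at distance $\Delta$ is

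$$K(\mathbf q,\mathbf k,\Delta)=\exp\Big(\frac LU\sum_{u=0}^{U-1}\mathbf q^{(u)\top}R(\Delta\omega_u)\,\mathbf k^{(u)}\Big),$$

where $R$ is a plane rotation. If $\mathbf q=\mathbf k$ has unit blocks, this equals $F_L(\Delta\omega)$, with

$$F_L(\theta)=\exp\Big(\frac LU\sum_u\cos\theta_u\Big),\qquad\theta\in\mathbb T^U.$$

### 2.2 Slot Heads: Nonnegative Transition Kernel

A **slot head** consists of arbitrary maps $r,w:\mathcal D\to\mathbb R_{\ge0}^N$ and a matrix $P\in\mathbb R_{\ge0}^{N\times N}$. Its state update and kernel are

$$\mathbf S_t=P\,\mathbf S_{t-1}+w(\mathbf k_t)\mathbf v_t^\top,\qquad \kappa(\mathbf q,\mathbf k,\Delta)=r(\mathbf q)^\top P^\Delta w(\mathbf k).\tag{1}$$

The head is **$\epsilon$-accurate** if $|\log\kappa-\log K|\le\epsilon$ for all $\mathbf q,\mathbf k\in\mathcal D$ and $0\le\Delta<T$. This is the log-kernel error bounded by Xiao et al. (2026b). Query-dependent scale factors can be absorbed into $r$, and the whole head may depend on $T$.

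Let $N_{\rm cyc}(T)$, $N_{\rm perm}(T)$ and $N_+(T)$ be the least $N$ of an $\epsilon$-accurate head when $P$ is, respectively, a single cycle, a permutation, or any nonnegative matrix. The CAPE address overlap belongs to the first class, whatever its codebook, projections and Top-$K$ rule. We call $P$ **non-splitting** if each column has at most one nonzero entry. This includes permutations with forget gates.

### 2.3 Generic Frequencies: No Unusually Good Periods

We call $\omega$ **$m$-generic** if $\mathbf n\cdot\omega\notin2\pi\mathbb Z$ for all nonzero $\mathbf n\in\mathbb Z^U$, and

$$\inf_{\ell\in\mathbb Z,\ \ell\ge1}\ \ell^{1/m+\zeta}\,\|\ell A\omega\|>0\quad\text{for all }\zeta>0\text{ and all }A\in\mathbb Z^{m\times U}\text{ of rank }m.\tag{2}$$

By the Borel–Cantelli lemma, almost every $\omega$ is $m$-generic for all $1\le m\le U$. The first condition makes $\Delta\omega$ equidistributed in $\mathbb T^U$, by Weyl's theorem.

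## 3 The Slot Cost of Replacing Rotations by Transitions

Sec. 3.1 treats one cycle. Sec. 3.2 gives the exponents for permutations and nonnegative transitions. Sec. 3.3 shows that the largest exponents persist under a much weaker notion of accuracy. All asymptotics are for $T\to\infty$ with the other parameters fixed.

### 3.1 Linear Cost of One Cycle via Period Averaging

**Theorem 1 (One cycle).** *For every $\omega$, if $0<\epsilon<\frac U4\log I_0(L/U)$, then $T<N_{\rm cyc}(T)\le CT$, where $C$ depends only on $U,L,\epsilon$.*

*Proof.* Suppose $N\le T$, and let a bar denote the average over $0\le\Delta<N$. For a single cycle, $\bar\kappa(\mathbf q,\mathbf k)=\|r(\mathbf q)\|_1\|w(\mathbf k)\|_1/N$. Hence

$$\bar\kappa(\mathbf q,\mathbf k)\,\bar\kappa(0,0)=\bar\kappa(\mathbf q,0)\,\bar\kappa(0,\mathbf k).$$

Since $K=1$ when either vector is zero, $\bar K(\mathbf q,\mathbf k)\le e^{4\epsilon}$. Take unit blocks and average over the angles of $\mathbf k$. This gives $I_0(L/U)^U\le e^{4\epsilon}$, a contradiction.

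For the upper bound, take a finite codebook in $\mathcal D$ that approximates every key to within $\epsilon/L$ in each block. Arrange the pairs $(\mathbf c,\Delta)$, with $\mathbf c$ a codeword and $0\le\Delta<T$, lexicographically on one cycle. Write a key to $(\mathbf c,0)$ for its codeword $\mathbf c$, and read slot $(\mathbf c,\Delta)$ with weight $K(\mathbf q,\mathbf c,\Delta)$. ∎

### 3.2 Exact Exponents via Nonnegative Ridge Decompositions

**Ridge cones.** Let $\mathcal C_m$ consist of the finite sums

$$G(\theta)=\sum_j f_j(A_j\theta),\qquad A_j\in\mathbb Z^{m\times U},\quad f_j:\mathbb T^m\to\mathbb R_{\ge0}\text{ continuous}.$$

Each term is nonnegative and depends on only $m$ phases. The cone $\mathcal C_0$ consists of the nonnegative constants. Define

$$e_m(L)=\inf_{G\in\mathcal C_m,\ G>0}\|\log G-\log F_L\|_\infty,\qquad L_m=\sup\{L>0:e_m(L)\le\epsilon\}.$$

The thresholds $L_m$ depend only on $U$ and $\epsilon$.

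**Theorem 2 (Slot exponents).** *Fix $U\ge1$ and $\epsilon>0$. Then $\epsilon=L_0<L_1<\dots<L_{U-1}<L_U=\infty$, with every gap at least $\log2$. If $L_{m-1}<L<L_m$ and $\omega$ is $m$-generic, then*

$$N_{\rm perm}(T)=T^{\frac m{m+1}+o(1)},\qquad N_+(T)=T^{\frac m{m+2}+o(1)}.$$

*The first lower bound holds for all non-splitting transitions. Moreover,*

$$0.4\min(L,U)-3\epsilon\ \le\ m\ <\ 1+L/\log2.\tag{3}$$

*Proof sketch.* A cycle of suitable length $N$ tracks $m$ phases with an error of about $N^{-1/m}$ per lap. There are $T/N$ laps, so a permutation works when $(T/N)N^{-1/m}$ is small. Splitting the wrap-around step makes the lap errors mean zero. Only their variances then add, and it suffices that $(T/N)N^{-2/m}$ is small. We use such cycles for each ridge term.

Conversely, expand $r^\top P^\Delta w$ over paths, and sample a path in proportion to its weight. As the path is revealed, the conditional Fourier coefficients of its final phase form bounded martingales. They therefore change little over most blocks of $N$ steps. Within such a block some slot repeats, and this forces every non-negligible coefficient to resonate with one period $\ell\le N$. For small $N$, the resonant frequencies span fewer than $m$ dimensions. The kernel then passes every linear test for membership in $\mathcal C_{m-1}$, contradicting $L>L_{m-1}$. Appendices A.1–A.4 give the complete proof. ∎

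Thus, for generic frequencies and $\epsilon<L<\epsilon+\log2$, the exponents are $1/2$ and $1/3$ in every dimension. For large $L$ they are $U/(U+1)$ and $U/(U+2)$.

### 3.3 Total-Variation Bound via a Single Attention Row

Let $\nu_T$ be the distribution on $\{0,\dots,T-1\}$ proportional to $F_L(\Delta\omega)$. It is the teacher's attention row on a context that repeats one key.

**Theorem 3 (One row).** *Fix $U$ and $0<\delta<1/2$. There is an $L^*$ such that the following holds for $L\ge L^*$ and $U$-generic $\omega$. The least $N$ for which some nonnegative $r,P,w$ give a row $\mu(\Delta)\propto r^\top P^\Delta w$ within total variation $\delta$ of $\nu_T$ is $T^{U/(U+2)+o(1)}$. For non-splitting $P$, it is $T^{U/(U+1)+o(1)}$.*

Appendix A.5 gives the proof.

## 4 Consequences for Weight Migration

### 4.1 Limits of Address Shifts

**Local approximation order.** Without shifts, Xiao et al. (2026b) bound the log-kernel error by $O(UM^4)$, where $M$ bounds the scaled block norms. In our notation $L=UM^2/2$. By Theorem 1, a CAPE overlap with $N\le T$ has worst-case error at least

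$$\tfrac U4\log I_0(M^2/2)\sim UM^4/64\qquad(M\to0).$$

So no choice of address maps gives these overlaps a better order than quartic. Their configuration, with $1024$ slots and contexts of 2K or 4K tokens, has $N\le T$.

**Forgetting and readout.** The lower bounds in Theorems 2 and 3 use one repeated key, so they also apply when $P$ depends on the key.

Consider RAM-Net's gated update with stabilizer zero and zero initial contents, on a context with constant key and gate. Slot mass $\mathfrak m_t$ and content $\mathbf s_t$ satisfy $\mathfrak m_t\mathbf s_t=\lambda_t\mathfrak m_{t-1}\mathbf s_{t-1}+w_t\mathbf v_t$, where $\lambda_t$ is the retention factor. In the frame that moves with CAPE, this is Eq. (1) with a non-splitting $P$. The mass-aware readout uses the read vector $r$. The original readout uses $r/\mathfrak m_T$, taken as zero on empty slots. Theorem 3 therefore covers the normalized attention row of either readout.

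**Standard frequency schedules.** For $\omega_u=b^{-u/U}$ and almost every base $b>1$, the vector $\omega$ is $m$-generic for all $7\le m\le U$. For Llama-2's exact frequencies ($b=10^4$, $U=64$) and large $L$, matching one particular row to total variation $\delta<1/2$ needs at least $T^{15/17-o(1)}$ slots. Without splitting it needs at least $T^{15/16-o(1)}$. Appendix A.6 proves these statements.

### 4.2 Avoiding the Cost

The dependence on $T$ disappears if addresses may depend on position. One can apply RoPE first and then quantize the rotated key with the codebook from Theorem 1. With one slot per codeword and $P=I$, the kernel is $\epsilon$-accurate for every $T$. The cost we identify therefore comes from expressing position through nonnegative transitions.

## 5 Related Work

### 5.1 Position and Capacity in Linear Attention

Chen (2021) introduced permutation encodings to preserve positivity and measured their reach by the order of the permutation. That order can be superpolynomial in $N$. Theorem 2 shows that the reach for imitating generic RoPE is only polynomial.

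Xiao et al. (2026b) identify a discretization error between CAPE and RoPE but give no lower bound. Opazo (2026) proves feature bounds for nonnegative attention that are exponential in the token dimension, and Chen et al. (2026) study the space complexity of streaming attention. Our bounds concern a regime where, without positions, a constant number of slots suffices. The per-code aggregation in Sec. 4.2 is that of Lingle (2024).

### 5.2 Positive Realization

Eq. (1) is a positive realization in the sense of control theory (Benvenuti and Farina, 2004). Classical lower bounds on its order use Karpelevich's (1951) description of the eigenvalues of stochastic matrices. Others use zeros of the impulse response (Czaja et al., 2008). Deciding the minimal order is complete for the existential theory of the reals (Liu, 2026).

Karpelevich's theorem constrains one eigenvalue at a time and corresponds to our case $m=1$. In that case our split cycle resembles known matrices that realize Karpelevich arcs (Johnson and Paparella, 2017). The teacher has the same set of frequencies at every $L$, so their locations alone cannot explain the larger exponents. To our knowledge, the ridge characterization and the matching bounds for $m\ge2$ are new.

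## 6 Conclusion and Limitations

For generic frequencies, the slot cost of reproducing RoPE by nonnegative transitions is a power of the context length, with an exponent set by the sharpness of attention. Our results concern a single head and worst-case inputs. The constructions use dense reads and are not of Product Softmax form. The hidden factors can be very large in $U$, so Theorems 2 and 3 do not give slot counts at practical lengths. We do not compute the thresholds $L_1,\dots,L_{U-1}$ exactly or treat $L$ equal to one of them.

## A Complete Proofs

### A.1 Ridge Cones and Their Thresholds

For a trigonometric polynomial $g$ on $\mathbb T^U$ and a subspace $V\subseteq\mathbb R^U$, put

$$g_V(\theta)=\sum_{\mathbf n\in V\cap\mathbb Z^U}\hat g(\mathbf n)e^{i\mathbf n\cdot\theta}.$$

This is the average of the translates of $g$ over the subgroup annihilated by $V\cap\mathbb Z^U$. Hence $g\mapsto g_V$ preserves pointwise inequalities.

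Let $\psi_d(\theta)=\prod_u\cos^{2d}(\theta_u/2)$. Each factor has mean $c_d=\binom{2d}d4^{-d}$, which tends to zero. Then

$$(\psi_d)_V\le c_d^{\,U-m}\qquad\text{whenever }\dim V\le m.\tag{4}$$

To see this, choose $U-m$ coordinates whose span meets $V$ only at zero. Bound $\psi_d$ by the product of the corresponding factors. The projection of that product to $V$ is its mean.

**Lemma 4.** *For $\rho_0>0$ and $0\le\rho\le\rho_0$, there is a nonnegative measure $p_\rho$ on $\mathbb T$, of mass at most one, with $p_\rho*e^{\rho_0\cos}=e^{\rho\cos}$. For $\rho<\rho_0$ it has a continuous, strictly positive density.*

*Proof.* For $\rho=\rho_0$, use the point mass at zero. Otherwise set

$$p_\rho(\phi)=\sum_{n\in\mathbb Z}\frac{I_{|n|}(\rho)}{I_{|n|}(\rho_0)}e^{in\phi}.$$

The power series of $I_n$ bounds these coefficients by $(\rho/\rho_0)^{|n|}$. The convolution identity and the mass bound follow from $e^{\rho\cos\phi}=\sum_nI_{|n|}(\rho)e^{in\phi}$.

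In polar coordinates $(\rho,\phi)$, each term solves $\nabla^2u=u$. So does their locally uniform sum in the open disc of radius $\rho_0$. For a nonnegative trigonometric polynomial $f$, the function $p_\rho*f$ solves the same equation with boundary values $f$. It is nonnegative by the maximum principle, and therefore $p_\rho\ge0$. Since $p_0>0$, the strong maximum principle gives strict positivity. ∎

**Monotonicity.** Let $0<L'<L$. Lemma 4, applied in each coordinate, gives a strictly positive continuous $p$ with $p*F_L=F_{L'}$. Convolution with $p$ preserves $\mathcal C_m$.

Suppose $1\le G/F_L\le1+z$. Then $(p*G)(\theta)/F_{L'}(\theta)$ is the average of $G/F_L$ under the probability density $p(\theta-y)F_L(y)/F_{L'}(\theta)$. This density is at least some $c>0$ independent of $\theta$ and $G$. By Doeblin's argument, the new ratio is at least one and has oscillation at most $(1-c)z$. Thus

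$$e^{2e_m(L')}-1\le(1-c)\big(e^{2e_m(L)}-1\big).$$

Together with the definition of $L_m$, this gives

$$L<L_m\ \Rightarrow\ e_m(L)<\epsilon,\qquad L>L_m\ \Rightarrow\ e_m(L)>\epsilon.\tag{5}$$

**Gaps.** We have $e_0(L)=L$ and $e_U(L)=0$, so $L_0=\epsilon$ and $L_U=\infty$. The Fourier coefficients of $F=F_{\log2}$ are nonnegative, sum to $2$, and satisfy $\hat F(0)>1$. Therefore

$$F(\theta)=2\hat F(0)-2+\sum_{\mathbf n\ne0}\hat F(\mathbf n)\big(1+\cos(\mathbf n\cdot\theta)\big)$$

is a uniform limit of members of $\mathcal C_1$. A product of members of $\mathcal C_m$ and $\mathcal C_1$ lies in $\mathcal C_{m+1}$, and $F_{L+\log2}=F_LF$. Hence $e_{m+1}(L+\log2)\le e_m(L)$ and $L_{m+1}\ge L_m+\log2$. This also proves the upper bound in Eq. (3).

**Finiteness.** The frequencies of $f(A\theta)$ lie in the row space $V$ of $A$, so $\int\psi_d\,f(A\theta)=\int(\psi_d)_V\,f(A\theta)$. By Eq. (4), $\int\psi_dG\le c_d^{U-m}\int G$ for all $G\in\mathcal C_m$. Thus $e_m(L)\le\epsilon$ implies

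$$\frac{\int\psi_dF_L}{\int F_L}\le e^{2\epsilon}c_d^{\,U-m}.\tag{6}$$

The left side tends to one as $L\to\infty$. Choosing $d$ with $e^{2\epsilon}c_d<1$ shows that $L_m<\infty$ for $m<U$.

Finally, let $L<L_m$ and $\rho=\min(L,U)/U\le1$. Apply Eq. (6) at logit range $U\rho$ with $d=1$ to get

$$\big(1+I_1(\rho)/I_0(\rho)\big)^U\le e^{2\epsilon}2^m.$$

Since $I_1(\rho)\ge\rho/2$ and $I_0(\rho)\le e^{1/4}$, the left side is at least $(1+0.38\rho)^U\ge e^{0.32U\rho}$. This proves the lower bound in Eq. (3).

### A.2 The Resonance Inequality

Call a real trigonometric polynomial $g$ an **$m$-test** if $g_V\ge0$ for every subspace $V$ of dimension less than $m$. Set $\sigma=1$ when $P$ is required to be non-splitting, and $\sigma=1/2$ otherwise.

**Lemma 5.** *Let $r,P,w$ be nonnegative with $N$ slots, and let $\tau\in\{0,\dots,T-1\}$ have law proportional to $r^\top P^\Delta w$. Suppose $\Pr[\tau\ge T-N]\le p$, where $0<p\le1$. Let $g$ be an $m$-test and $\eta>0$. Suppose that, for each $1\le\ell\le N$, the frequencies $\mathbf n$ of $g$ with $|e^{i\ell\mathbf n\cdot\omega}-1|<\eta$ span a space $V_\ell$ of dimension less than $m$. Then, for every integer $B\ge1$,*

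$$\mathbb E\,g(\tau\omega)\ge-\|g\|_\infty\Pr[\tau<BN]-\frac{2\|\hat g\|_1}{\eta}\Big(2B^{-\sigma}+p\log\frac ep\Big).$$

*Proof.* Sample a path $(a_0,\dots,a_\tau)$ with $\tau<T$, with probability proportional to

$$w(a_0)\,P(a_1,a_0)\cdots P(a_\tau,a_{\tau-1})\,r(a_\tau).$$

Its length has the stated law. Put $a_s=\dagger$ for $s>\tau$, and let $\mathcal F_s$ be generated by $a_0,\dots,a_s$. Define the martingales

$$Z_s^{\mathbf n}=\mathbb E[e^{i\tau\mathbf n\cdot\omega}\mid\mathcal F_s],\qquad Y_s=\Pr[\tau\ge T-N\mid\mathcal F_s].$$

For $Y^*=\max_sY_s$, Doob's maximal inequality gives $\Pr[Y^*\ge y]\le p/y$. Hence $\mathbb EY^*\le p\log(e/p)$.

*Step 1: a repeated slot.* Given $\mathcal F_s$ with $a_s=a\ne\dagger$, the remaining length $\tau-s$ has law proportional to $(r^\top P^j)_a$ on $0\le j<T-s$. Suppose also that $a_{s+\ell}=a$, with $1\le\ell\le N$. The law of the remaining length at time $s+\ell$ is then the earlier law conditioned on $j<T-s-\ell$. The excluded event has probability at most $Y_s$. Therefore, for every $\mathbf n$,

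$$\big|Z^{\mathbf n}_{s+\ell}-e^{i\ell\mathbf n\cdot\omega}Z^{\mathbf n}_s\big|\le2Y^*.\tag{7}$$

*Step 2: the martingales move little in an average block.* For $t\in\{0,N,\dots,(B-1)N\}$, set

$$D_t^{\mathbf n}=\mathbf 1_{\{\tau\ge t+N\}}\max_{t\le s\le t+N}|Z_s^{\mathbf n}-Z_t^{\mathbf n}|.$$

We claim that

$$\frac1B\sum_t\mathbb ED_t^{\mathbf n}\le2B^{-\sigma}.\tag{8}$$

Doob's $L^2$ inequality and orthogonality of increments give

$$\sum_t\mathbb E(D_t^{\mathbf n})^2\le4\sum_t\mathbb E|Z^{\mathbf n}_{t+N}-Z^{\mathbf n}_t|^2\le4.$$

The case $\sigma=1/2$ follows by Cauchy–Schwarz.

If $P$ is non-splitting, a surviving path is determined by $a_t$. On $\{\tau\ge s\}$, passing from $\mathcal F_t$ to $\mathcal F_s$ therefore only conditions on $\tau\ge s$. Hence $D_t^{\mathbf n}\le2\Pr[t\le\tau<t+N\mid\mathcal F_t]$. These events are disjoint, which gives Eq. (8) with $\sigma=1$.

*Step 3: only resonant coefficients remain.* Fix a path with $\tau\ge t+N$. Two of $a_t,\dots,a_{t+N}$ coincide, say at times $s$ and $s+\ell$. By Eq. (7) and the triangle inequality,

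$$|e^{i\ell\mathbf n\cdot\omega}-1|\,|Z_t^{\mathbf n}|\le2D_t^{\mathbf n}+2Y^*.$$

Thus $|Z_t^{\mathbf n}|\le2(D_t^{\mathbf n}+Y^*)/\eta$ for each frequency of $g$ outside $V_\ell$.

For every fixed $V$ of dimension less than $m$, and on every path,

$$\sum_{\mathbf n\in V}\hat g(\mathbf n)Z_t^{\mathbf n}=\mathbb E[g_V(\tau\omega)\mid\mathcal F_t]\ge0.$$

This holds for all such $V$ simultaneously, so we may take $V=V_\ell$ even though $\ell$ depends on the future. Using the trivial bound on shorter paths, we obtain pointwise

$$\mathbb E[g(\tau\omega)\mid\mathcal F_t]\ge-\|g\|_\infty\mathbf 1_{\{\tau<t+N\}}-\frac2\eta\sum_{\mathbf n}|\hat g(\mathbf n)|\,(D_t^{\mathbf n}+Y^*).$$

Take expectations, average over $t$, and apply Eq. (8). ∎

**Corollary 6.** *Suppose Eq. (2) holds for all rank-$m$ matrices with an exponent $v>0$ in place of $1/m$. Fix an $m$-test $g$ and $0<x<1/(1+v/\sigma)$. Along any sequence with $T\to\infty$, $N\le T^x$ and $\Pr[\tau\ge T-N]\le T^{x-1+o(1)}$,*

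$$\mathbb E\,g(\tau\omega)\ge-\|g\|_\infty\Pr[\tau<T/\log T]-o(1).$$

*Proof.* Only finitely many rank-$m$ matrices have rows among the frequencies of $g$. Since $|e^{iy}-1|\ge2\|y\|/\pi$, Lemma 5 applies with $\eta=c_\zeta T^{-x(v+\zeta)}$ for any $\zeta>0$. Take $B=\lfloor T^{1-x}/\log T\rfloor$. The last term in Lemma 5 has size at most $T^{x(v+\zeta)-\sigma(1-x)+o(1)}$, which tends to zero for small $\zeta$. ∎

### A.3 Lower Bounds in Theorem 2

Write $F=F_L$. By Eq. (5), we can choose $\epsilon<\epsilon'<e_{m-1}(L)$. The open convex set

$$\mathcal O=\{H\in C(\mathbb T^U):e^{-\epsilon'}F<H<e^{\epsilon'}F\}$$

is disjoint from the convex cone $\mathcal C_{m-1}$. The Hahn–Banach and Riesz theorems give a signed measure $\lambda$ whose integral is nonnegative on $\mathcal C_{m-1}$ and strictly negative on $\mathcal O$.

Choose a product Fejér kernel $\Phi$ with $|\log(\Phi*F)-\log F|<\epsilon'-\epsilon$, and put $g=\Phi*\lambda$.

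**The polynomial $g$ is an $m$-test.** Let $\dim V<m$, and let the rows of $A$ be a basis of the lattice $V\cap\mathbb Z^U$. The function $y\mapsto\Phi_V(\theta-y)$ is nonnegative and has the form $f(Ay)$. Since $A$ maps onto its target torus, $f\ge0$, so this function lies in $\mathcal C_{m-1}$. Hence $g_V(\theta)=\int\Phi_V(\theta-y)\,d\lambda(y)\ge0$.

**Accurate heads fail the test.** Put $H=Fe^{\epsilon\operatorname{sign}g}$. Then $\Phi*H\in\mathcal O$, and since $\Phi$ is even,

$$\int gH=\int(\Phi*H)\,d\lambda<0.$$

Take an $\epsilon$-accurate head and $\mathbf q=\mathbf k$ with unit blocks. Set $h(\Delta)=\kappa(\mathbf q,\mathbf k,\Delta)$. The function $gH$ is continuous, so equidistribution gives

$$\frac1T\sum_{\Delta<T}h(\Delta)g(\Delta\omega)\le\frac1T\sum_{\Delta<T}(gH)(\Delta\omega)\longrightarrow\int gH<0.$$

Let $\tau$ have law proportional to $h$. Since $e^{-L-\epsilon}\le h\le e^{L+\epsilon}$, we get $\limsup\mathbb Eg(\tau\omega)<0$, and each value of $\tau$ has probability $O(1/T)$.

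Suppose $N\le T^x$ for infinitely many $T$, where $x<m/(m+1/\sigma)$. Corollary 6 with $v=1/m$ gives $\mathbb Eg(\tau\omega)\ge-o(1)$ along these $T$, a contradiction. ∎

### A.4 Upper Bounds in Theorem 2

**Lemma 7.** *Let $\alpha\in\mathbb R^m$ satisfy $\inf_{\ell\ge1}\ell^{1/m+\zeta}\|\ell\alpha\|>0$ for all $\zeta>0$. For each $x>m/(m+2)$, there are Markov chains $(a_\Delta)$ on $\{0,\dots,n-1\}$, with $n\le T^x$, such that the points $a\alpha$ are $o(1)$-dense in $\mathbb T^m$ and*

$$\max_{a_0}\max_{\Delta<T}\ \mathbb E\,\|(a_\Delta-a_0-\Delta)\alpha\|\to0.$$

*If $x>m/(m+1)$, the chain can be a deterministic cycle.*

*Proof.* We first recall the standard transference bound: $\{a\alpha:0\le a<n\}$ is $n^{-1/m+o(1)}$-dense.

For small $c$ and all $Q\ge1$, the lattice $\{(\ell,\ell\alpha+2\pi\mathbf z):\ell\in\mathbb Z,\ \mathbf z\in\mathbb Z^m\}$ has no nonzero point in the box

$$[-Q,Q]\times[-cQ^{-1/m-\zeta},\,cQ^{-1/m-\zeta}]^m.$$

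By Minkowski's second theorem, its last successive minimum with respect to this box is $O(Q^{m\zeta})$. So every translate of an $O(Q^{m\zeta})$-fold dilate contains a lattice point. Take $Q^{1+m\zeta}$ to be a small multiple of $n$, and center the first coordinate at $n/2$. As $\zeta$ is arbitrary, the bound follows.

*Deterministic cycle.* Dirichlet's theorem gives $1\le n\le T^x$ with $\|n\alpha\|=O(T^{-x/m})$. The hypothesis forces $n\ge T^{x-o(1)}$. The cycle $a\mapsto a+1\bmod n$ wraps at most $T/n+1$ times, and each wrap adds error at most $\|n\alpha\|$. The total tends to zero when $x>m/(m+1)$.

*Split cycle.* Take $n=\lfloor T^x\rfloor$. Choose $\gamma=n^{-1/m+o(1)}$ so that $\{a\alpha:0\le a<n/2\}$ is $\gamma$-dense. For each $\mathbf s\in\{\pm1\}^m$, choose $0\le a^{\mathbf s}<n/2$ and $\xi_{\mathbf s}\in\mathbb R^m$ with

$$(a^{\mathbf s}-n)\alpha\equiv\xi_{\mathbf s}\pmod{2\pi},\qquad\|\xi_{\mathbf s}-\gamma\mathbf s\|_\infty\le\gamma.$$

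Each closed orthant contains one of these vectors, so no linear functional is positive on all of them. Their convex hull therefore contains zero. By Carathéodory's theorem, some distribution on at most $m+1$ of them has mean zero.

The chain moves from $a$ to $a+1$ for $a<n-1$. From $n-1$, it jumps to $a^{\mathbf s}$ with this distribution. Modulo $2\pi$, the error $(a_\Delta-a_0-\Delta)\alpha$ is the sum of the $\xi_{\mathbf s}$ over the jumps taken. This sum is a martingale with at most $2T/n+1$ nonzero increments. Its second moment is at most $4m\gamma^2(2T/n+1)$, which tends to zero when $x>m/(m+2)$. ∎

The construction of the head uses only that $e_m(L)<\epsilon$ and that $\omega$ is $m$-generic.

**Ridge terms.** Choose $G=\sum_{j=1}^Jf_j(A_j\theta)\in\mathcal C_m$ with log error $\epsilon'<\epsilon$. We may assume that each $A_j$ has rank $m$: otherwise replace its rows by a basis of the lattice they generate, and append independent rows. By uniform approximation, we may also take each $f_j$ Lipschitz.

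For $\boldsymbol\rho\in[0,L/U]^U$, let $p_{\boldsymbol\rho}$ be the product of the measures from Lemma 4 with $\rho_0=L/U$. Define

$$f_{j,\boldsymbol\rho}(z)=\int f_j(z-A_j\theta)\,dp_{\boldsymbol\rho}(\theta).$$

These functions are nonnegative and uniformly Lipschitz. The sum $\sum_jf_{j,\boldsymbol\rho}(A_j\theta)$ equals $(p_{\boldsymbol\rho}*G)(\theta)$. It is therefore within a factor $e^{\pm\epsilon'}$ of $\exp(\sum_u\rho_u\cos\theta_u)$.

**Slots.** Round the block norms of keys to a finite grid $\mathcal R\subset[0,1]$, changing $\log K$ by at most $(\epsilon-\epsilon')/2$. For each $\mathbf y\in\mathcal R^U$ and each $j$, include a copy of the chain from Lemma 7 for $\alpha_j=A_j\omega$. Let $P$ be the direct sum of their column-stochastic transition matrices. There are $O(T^x)$ slots, and $P$ is a permutation when the chains are deterministic cycles.

**Writes and reads.** Consider a key with rounded norms $\mathbf y$ and block angles $\chi$. For each $j$, it writes weight $1/J$ to a slot $(\mathbf y,j,a)$ with $a\alpha_j$ nearest to $A_j\chi$. A query with block angles $\phi$ reads slot $(\mathbf y,j,a)$ with weight

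$$Jf_{j,\boldsymbol\rho}(a\alpha_j-A_j\phi),\qquad\rho_u=\tfrac LU\|\mathbf q^{(u)}\|_2\,y_u.$$

By Lemma 7, uniformly in $\mathbf q,\mathbf k$ and $\Delta<T$,

$$\kappa(\mathbf q,\mathbf k,\Delta)=\sum_jf_{j,\boldsymbol\rho}\big(A_j(\chi+\Delta\omega-\phi)\big)+o(1).$$

The sum is at least $e^{-L-\epsilon'}$. The log error is therefore at most $(\epsilon+\epsilon')/2+o(1)$, which is below $\epsilon$ for large $T$. This completes the proof of Theorem 2. ∎

### A.5 Proof of Theorem 3

Since $e_U(L)=0$, Appendix A.4 with $m=U$ and small $\epsilon$ gives both upper bounds.

For the lower bounds, choose $d$ with $c_d+2\delta<1$. Choose $L^*$ so that $\int\psi_dF_L/\int F_L>c_d+2\delta$ for all $L\ge L^*$. By Eq. (4), $g=c_d-\psi_d$ is a $U$-test, and $\|g\|_\infty\le1$.

Suppose $N\le T^x$ for infinitely many $T$, where $x<U/(U+1/\sigma)$. Among disjoint length-$N$ intervals in the last $T/\log T$ distances, some interval $[T'-N,T')$ has $\mu$-mass $O(N\log T/T)$. Since $\nu_T\le e^{2L}/T$ pointwise,

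$$\sum_{\Delta<T'}\min\big(\mu(\Delta),\nu_T(\Delta)\big)\ge1-\delta-o(1).$$

Let $\mu'$ be $\mu$ conditioned on $[0,T')$. The conditioning event has probability at least $1/2$ for large $T$, and $\mu'$ is within total variation $\delta+o(1)$ of $\nu_T$.

Apply Corollary 6 to $\mu'$ at horizon $T'$, with a slightly larger $x$. It gives

$$\mathbb E_{\mu'}\psi_d(\tau\omega)\le c_d+\mu'\big([0,T'/\log T')\big)+o(1)\le c_d+\delta+o(1).$$

Hence $\mathbb E_{\nu_T}\psi_d(\tau\omega)\le c_d+2\delta+o(1)$. By equidistribution, the left side tends to $\int\psi_dF_L/\int F_L$. This contradicts the choice of $L^*$. ∎

### A.6 Standard Frequency Schedules

**Almost every base.** Call $\xi\in\mathbb R^m$ *extremal* if, for each $v>1/m$, only finitely many integers $\ell\ge1$ have $\operatorname{dist}(\ell\xi,\mathbb Z^m)\le\ell^{-v}$. We use three published results.

1. Almost every point of an analytic curve whose affine hull is $\mathbb R^m$ is extremal (Kleinbock and Margulis, 1998).
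2. The same holds if the affine hull is a hyperplane $\{\xi_1=c\}$ such that $\operatorname{dist}(\ell c,\mathbb Z)\le\ell^{-v}$ has finitely many solutions for each $v>m$ (Kleinbock, 2003, Theorems 1.2 and 1.3).
3. The irrationality exponent of $\pi$ is less than $8$ (Salikhov, 2008).

Put $y=b^{-1/U}$. For $\mathbf n\ne0$, the number $\mathbf n\cdot\omega$ is a nonzero integer or a nonconstant polynomial in $y$. It therefore avoids $2\pi\mathbb Z$ for almost every $y$.

For $A$ of rank $m$, the entries of $A\omega$ are linearly independent integer polynomials in $y$. If their span does not contain $1$, result 1 applies to $A\omega/2\pi$. Otherwise, choose a nonsingular integer matrix $C$ for which the first entry of $CA\omega$ is a nonzero integer constant $z$. Since $\|\ell CA\omega\|=O(\|\ell A\omega\|)$, it suffices to treat $CA$. The affine hull of $CA\omega/2\pi$ is $\{\xi_1=z/2\pi\}$, and $z/2\pi$ has the same irrationality exponent as $\pi$. Results 2 and 3 apply when $m\ge7$. A countable union over $A$ proves Eq. (2).

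**Llama-2.** Here $\omega_u=10^{-u/16}$. Use $\mathbf q=\mathbf k$ with unit blocks in the first $16$ planes and zero elsewhere. The row is then $\nu_T$ for $16$ planes, frequencies $\omega'=(\omega_0,\dots,\omega_{15})$ and logit range $L/4$.

These frequencies are algebraic. They are linearly independent over $\mathbb Q$ because $X^{16}-10$ is irreducible. Since $\pi$ is transcendental, $\Delta\omega'$ is equidistributed in $\mathbb T^{16}$.

Schmidt (1970) proved that if $1,\omega_1,\dots,\omega_{15}$ are real algebraic numbers, linearly independent over $\mathbb Q$, then for every $\zeta>0$ and all integers $z\ge1$,

$$\max_u\operatorname{dist}(z\omega_u,\mathbb Z)\ge c_\zeta z^{-1/15-\zeta}.$$

Suppose $|\ell\omega_u-2\pi z_u|\le\eta<1$ for all $u<16$, with integers $z_u$. Since $\omega_0=1$, we get $1\le z_0\le\ell$ and $|z_0\omega_u-z_u|\le\eta/\pi$. Thus $\|\ell\omega'\|\ge c'_\zeta\ell^{-1/15-\zeta}$.

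For a nonsingular $A\in\mathbb Z^{16\times16}$, multiplying by the adjugate gives $\|\ell\det(A)\,\omega'\|=O(\|\ell A\omega'\|)$. Corollary 6 therefore applies with $m=16$ and $v=1/15$. The lower-bound argument of Appendix A.5 then gives the exponents $15/17$ and $15/16$. ∎
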